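# Cut imbalance in digraphs with many clusters: unavoidable flow and sharp recovery thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cucuringu, Li, Sun and Zanetti cluster a digraph by the directions of its edges. They score a clustering by the imbalance of its cuts, and they prove a recovery guarantee in a directed stochastic block model. We study the limits of both as the number $k$ of clusters grows.

First, for a weighted graph, we determine up to a factor $1+o(1)$ the average cut imbalance that $k$ clusters can achieve in *every* orientation. A uniformly random orientation is asymptotically the worst. This requires the graph to be large compared with $k$ and its weighted degrees not to be extremely spread out. For $d$-regular graphs with $d\gg\ln k$ and far more than $k^2$ vertices, the value is $(1+o(1))\sqrt{\ln k/d}$.

Second, we find sharp information-theoretic recovery thresholds for block models with growing clusters, one edge density and one noise level, when the meta-graph has small norm and separated rows. In the cyclic block model with clusters of size $n$ and noise $\eta$, the best possible accuracy jumps from $o(1)$ to $1-o(1)$ at edge density $\ln k/(n(\ln2-\mathsf H(\eta)))$, where $\mathsf H$ is the binary entropy in nats.

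## 1 Introduction

In many directed networks, the interesting groups of vertices are those between which most edges point the same way. Cucuringu, Li, Sun and Zanetti [6] search for such groups with the eigenvectors of a Hermitian adjacency matrix, and they give two kinds of evidence for their method. On real data, such as migration between US counties, its clusters are joined by cuts of large *imbalance*. In a directed stochastic block model (DSBM), it provably recovers the planted clusters once the graph is dense enough.

Both kinds of evidence need a benchmark. Suppose that the net direction of migration between each pair of counties were decided by a coin toss. An algorithm that assigns one of $k$ labels to each county could still produce imbalanced cuts, by using the labels to record some of the tosses. How much imbalance arises in this way, and can it be guaranteed in every digraph? In the DSBM, the guarantee of [6] for $k$ clusters of size $n$ arranged in a cycle asks for density $\omega(k^3\log n/n)$ at constant noise. How far can this be lowered?

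We answer both questions asymptotically, with exact constants. The answers follow one principle: a vertex label holds $\ln k$ nats of information, and the bias of each edge must be charged to one of its endpoints. Under mild restrictions on the graph, the flow allowed by this budget is present in every orientation, and a random orientation has essentially no more. In the block models we consider, a planted cluster is recoverable when the charge on its vertices exceeds the budget, and unrecoverable when it falls short.

Section 2 defines the objective, a convex program that expresses the budget, and the block models. Section 3 gives an algorithm that builds an imbalanced partition of an arbitrary digraph, and discusses earlier work. Section 4 states the results and compares them with [6]. The proofs are in the appendix.

**Notation.** Graphs have $N$ vertices, and $L=\ln k$ with $k\ge2$. An orientation is encoded by $Y_{uv}=-Y_{vu}=1$ if $u\leadsto v$, and $Y_{uv}=0$ for non-adjacent pairs. For a labelling $\tau:V\to[k]$ and a $k\times k$ matrix $T$, we write $T^\tau_{uv}=T_{\tau(u),\tau(v)}$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. For $|y|\le1$, let
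$$I(y)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y).$$
This is the relative entropy of a sign of mean $y$ with respect to a fair sign, so $I(1-2\eta)=\ln2-\mathsf H(\eta)$.

## 2 Cut imbalance and the block model

Let $H=(V,E,w)$ be an undirected graph with positive weights and at least one edge, and let $G$ be an orientation of $H$. Opposite edges in a general digraph can first be cancelled, which changes no net flow. The cut imbalance of [6] is
$$\mathrm{CI}(X,X')=\frac12\cdot\frac{|w(X,X')-w(X',X)|}{w(X,X')+w(X',X)},$$
where $w(X,X')$ is the weight directed from $X$ to $X'$. We study
$$\mathrm{flow}_k(G)=\max_{C_1,\dots,C_k}\ \sum_{j<\ell}|w(C_j,C_\ell)-w(C_\ell,C_j)|,$$
where the maximum is over partitions into at most $k$ clusters. The summands are called trade flows in [11].

Choose an edge with probability proportional to its weight, and record the CI of the two clusters it joins, or $0$ if it lies inside a cluster. The largest possible mean of this score is
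$$\overline{\mathrm{CI}}_k(G)=\frac{\mathrm{flow}_k(G)}{2w(E)},$$
which we call the best average cut imbalance. By choosing a direction for each pair of clusters, we also have
$$\mathrm{flow}_k(G)=\max_{\tau,T}\sum_{uv\in E}w_{uv}Y_{uv}T^\tau_{uv}.\tag{1}$$
Here $T$ ranges over skew-symmetric matrices with entries in $\{0,\pm1\}$, and it suffices to consider tournaments.

Our benchmark gives each vertex a price $\lambda_v>0$ for information, and each edge $e=uv$ the lower price $\lambda_e=\min(\lambda_u,\lambda_v)$. Define
$$\Psi(\lambda)=L\sum_{v\in V}\lambda_v+\sum_{e\in E}\lambda_e\ln\cosh\frac{w_e}{\lambda_e},\qquad \Phi_k(H)=\inf_\lambda\Psi(\lambda).$$
This is a convex program, because
$$\lambda\ln\cosh(w/\lambda)=\max_{0\le y\le1}\big(wy-\lambda I(y)\big),\quad\text{attained at }y=\tanh(w/\lambda).\tag{2}$$

*Example.* If $H$ is $d$-regular with unit weights, then
$$\Phi_k(H)=|E|\,y_*,\qquad\text{where }y_*\in(0,1]\text{ and }I(y_*)=\min(2L/d,\ \ln2).\tag{3}$$
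For the lower bound, use $y=y_*$ in (2) together with $\lambda_e\le(\lambda_u+\lambda_v)/2$. For the upper bound, take the constant price with $\tanh(1/\lambda)=y_*$, or let $\lambda\to0$ if $y_*=1$.

To measure irregularity, let $a_v=(\sum_{e\ni v}w_e^2)^{1/2}$, let $\bar a$ be the mean of the $a_v$, and put $\kappa=\max_va_v/\bar a$. Always $1\le\kappa\le N$, and $\kappa=1$ in the example.

**The block model.** We use the DSBM of [6] with $p=q$ and with the three-valued matrices $F$ from its experiments. The meta-graph is a skew-symmetric matrix $T\in\{0,\pm1\}^{k\times k}$. The noise is $\eta\in[0,1/2)$, and $\delta=1-2\eta$.

The planted labelling $\sigma$ is uniform among those with $k$ classes of size $n$, so $N=kn$. Independently, each pair $\{u,v\}$ is an edge with probability $p$, and is then directed $u\leadsto v$ with probability $(1+\delta T^\sigma_{uv})/2$. In the *cyclic block model*, $T$ is a directed $k$-cycle.

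Split each arc of the meta-graph fractionally between its endpoints, and let $t_j$ be the total received by $j$. The *loads* are the unique vector $t$ of this form that minimises $\sum_jt_j^2$, as in [10]. In an optimal splitting, an arc whose endpoints have unequal loads goes entirely to the lighter one, since otherwise a small shift would lower the sum. If the meta-graph is $s$-regular, ignoring directions, then every load is $s/2$.

## 3 Algorithm

The algorithm gives almost every edge an owner, in such a way that the owner can be identified from the labels of the two endpoints. Each vertex then spends the rest of its label on a lossy description of the directions of the edges it owns. Set
$$\varepsilon=L^{-1/4}+\frac{\ln\ln(3\kappa)}L,\qquad B=\lceil1/\varepsilon\rceil,\qquad\beta=1+\varepsilon^2,\qquad m=\lceil L^5\rceil.\tag{4}$$
The algorithm is needed only when $\varepsilon$ is small. It uses a codebook $\mathcal W\subseteq\{\pm1\}^m$ of at most $k^{1-\varepsilon}$ words, supplied by Lemma 7. Let $\Pi$ be the Euclidean projection onto the convex hull of $\mathcal W$.

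Given integer levels $h_v\ge0$, and with $J$ uniform on $\{-B,\dots,B\}$, define
$$\lambda_u=\frac{\varepsilon\bar a}L\beta^{h_u},\qquad x_{uv}=\mathbb P[h_u+J<h_v],\qquad y_{uv}=\tanh(w_{uv}/\lambda_u).$$
Thus $x_{uv}$ will be the probability that $u$ owns $uv$, and $y_{uv}$ is the bias it then aims for.

> **Algorithm 1: an imbalanced partition of a digraph**
>
> 1. Start with all levels equal to $0$. While some $u$ has $\sum_{v\sim u}x_{uv}I(y_{uv})>L$, increase $h_u$ by one.
> 2. Each vertex $v$ picks $r_v\in\mathbb Z_{2B+1}$, $b_v\in[m]$ and $z_v\in\{\pm1\}$, all independently and uniformly.
> 3. Let $J_{uv}\in\{-B,\dots,B\}$ represent $r_u-r_v$. Vertex $u$ *owns* the edge $uv$ if $h_u+J_{uv}<h_v$.
> 4. Each $u$ forms the vector $D^u=(1-4\varepsilon)\sum_{v:\,u\text{ owns }uv}y_{uv}Y_{uv}z_v\,\mathbf e_{b_v}\in\mathbb R^m$, and draws a random word $f_u\in\mathcal W$ with mean $\Pi(D^u)$.
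> 5. Cluster the vertices by their labels $(h_u,r_u,b_u,z_u,f_u)$.

**Comparison with earlier work.** The random-signs argument behind Littlewood's inequality [14] gives flow $\Omega(\sum_va_v)$ with four clusters. On $d$-regular graphs this is average imbalance $\Omega(1/\sqrt d)$. Our aim is the dependence on $k$, with the right constant for each graph.

Requiring every edge to follow the meta-graph leads to oriented colouring [12], an exact problem that we do not address. Letting one endpoint record an edge is a familiar device in that area; see in particular Guśpiel and Gutowski [9]. Here a vertex may own far more edges than its label has bits, and identifying the owner may cost only $o(\ln k)$ of those bits.

Several ingredients are borrowed. Step 1 is an ascending auction in the spirit of [2], and the signed hashing in Step 4 is that of [4]. Lemma 7 is a version of the theorem of Dyer, Füredi and McDiarmid on random polytopes [8]. The upper bound below adapts the usual bound for generalised random energy models [7, 3].

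## 4 Analysis

We begin with the limit on what any algorithm can guarantee. It holds for every graph and every $k$, so it also gives a computable significance test against the hypothesis of independent, uniformly random directions.

**Proposition 1.** *Let $G$ be a uniformly random orientation of $H$. For every $t\ge0$,*
$$\mathbb P\big[\mathrm{flow}_k(G)>\Phi_k(H)+(k+t)\|w\|\big]\le e^{-t^2/2}.$$

The main theorem shows that an adversary who chooses the directions can do little better.

**Theorem 2 (Main Theorem).** *There is an absolute constant $c$ such that every orientation $G$ of every weighted graph $H$ satisfies*
$$\mathrm{flow}_k(G)\ge\left(1-\frac c{(\ln k)^{1/4}}-\frac{c\ln\ln(3\kappa)}{\ln k}\right)\Phi_k(H).$$
*Whenever the right-hand side is positive, Algorithm 1 attains it in expectation.*

**Corollary 3.** *Suppose that $k\to\infty$, $\ln\ln(3\kappa)=o(\ln k)$ and $N/(\kappa k^2)\to\infty$. Then the minimum of $\mathrm{flow}_k$ over all orientations of $H$ is $(1+o(1))\Phi_k(H)$, and a uniformly random orientation has this value with high probability.*

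*In particular, suppose also that $H$ is unweighted and $d$-regular. Then the minimum of $\overline{\mathrm{CI}}_k$ is $(1+o(1))y_*/2$, with $y_*$ as in (3). This equals $(1+o(1))\sqrt{\ln k/d}$ if $d/\ln k\to\infty$.*

These statements concern the average over all pairs of clusters. They do not determine the best size- or volume-normalised score of a single pair, which is what the experiments of [6] report.

We turn to the DSBM. Let $s\ge1$ be the minimum degree of the meta-graph, ignoring directions. For a constant $\Lambda$, we assume:

- **(A1)** $\|T\|^2\le\Lambda s$.
- **(A2)** For all $j\ne\ell$, at least $s/\Lambda$ indices $i$ satisfy both $t_i\ge\min(t_j,t_\ell)$ and $T_{ji}\ne T_{\ell i}$.

For a regular meta-graph, (A2) simply says that any two rows differ in at least $s/\Lambda$ positions. No lower bound on the nonzero eigenvalues is assumed. The ratio of charge to budget for cluster $j$ is
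$$g_j=\frac{p\,n\,t_j\,I(\delta)}{\ln k}.$$

**Theorem 4.** *Fix $\Lambda\ge1$ and $\xi\in(0,1)$. Let $k,n\to\infty$, with $p$, $\eta$ and $T$ allowed to vary. Assume (A1), (A2), and $|g_j-1|\ge\xi$ for every $j$. Let $V_+$ be the union of the planted clusters with $g_j>1$. Then the following statements hold with high probability.*

*(a) Any given algorithm correctly classifies only $o(N)$ vertices outside $V_+$, however its $k$ output clusters are matched to the planted ones. This holds even if it knows all the parameters and has unlimited time.*

*(b) A sample from the posterior distribution correctly classifies all but $o(N)$ vertices of $V_+$, under a suitable matching.*

The theorem covers both meta-graphs in the synthetic experiments of [6].

**Corollary 5.** *Let $k,n\to\infty$. For the cyclic block model, and for a uniformly oriented complete meta-graph, define respectively*
$$p_*=\frac{\ln k}{n\,I(1-2\eta)}\qquad\text{and}\qquad p_*=\frac{2\ln k}{n(k-1)\,I(1-2\eta)}.$$
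*Fix $\xi\in(0,1)$. If $p\le(1-\xi)p_*$, every algorithm misclassifies a $1-o(1)$ fraction of the vertices with high probability. If $p\ge(1+\xi)p_*$, an estimator that knows the parameters misclassifies an $o(1)$ fraction with high probability.*

Irregular meta-graphs can have several thresholds. For example, put a directed cycle on half of the clusters, and the arcs $j\to j+1$ and $j\to j+2$ cyclically on the other half. The loads are $1$ and $2$. The best accuracy therefore jumps from $0$ to $1/2$ at $pnI(\delta)=\frac12\ln k$, and from $1/2$ to $1$ at $pnI(\delta)=\ln k$.

For a complete meta-graph, write $d=pn(k-1)$. The threshold becomes $I(\delta)=2L/d$, which is the equation for $y_*$ in (3). So the planted clusters become recoverable just when their imbalance $\delta/2$ exceeds the imbalance available in every $d$-regular digraph.

**Comparison with earlier guarantees.** The main theorem of [6] assumes $pn\tilde\rho^2\theta^2=\Omega(k^2\log n)$. Here $\tilde\rho$ is the smallest nonzero singular value of $\delta T$, and $\theta$ is a lower bound on the distances between rows of the projection onto its image. Under (A1),
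$$\tilde\rho^2\theta^2\le\|\delta T(\mathbf e_j-\mathbf e_\ell)\|^2\le2\Lambda\delta^2s.$$
All the thresholds in Theorem 4 have order $\log k/(n\delta^2s)$. That assumption therefore exceeds the statistical limit by a factor $\Omega(k^2\log n/\log k)$. For the cyclic corollary of [6], the factor is $\omega(k^3\log n/\log k)$. We do not claim that the limit can be reached in polynomial time.

Later error bounds for the DSBM, such as the two-cluster bound of [18], are upper bounds. For symmetric undirected block models with many clusters, [1, 5] locate the information-theoretic threshold up to a constant factor. All-or-nothing transitions are known in other planted problems [16], and a staircase governed by dense subgraphs appears in planted subgraph recovery [13].

## References

[1] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

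[2] D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research* 14, 1988.

[3] E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability* 16, 2006.

[4] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[5] B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025. arXiv:2503.03047.

[6] M. Cucuringu, H. Li, H. Sun and L. Zanetti. Hermitian matrices for clustering directed graphs: insights and applications. *AISTATS*, 2020. arXiv:1908.02096.

[7] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres* 46, 1985.

[8] M. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 3, 1992.

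[9] G. Guśpiel and G. Gutowski. Universal targets for homomorphisms of edge-colored graphs. arXiv:1508.06454.

[10] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* 36, 1990.

[11] K. Hayashi, S. Aksoy and H. Park. Skew-symmetric adjacency matrices for clustering directed graphs. arXiv:2203.01388.

[12] A. Kostochka, É. Sopena and X. Zhu. Acyclic and oriented chromatic numbers of graphs. *Journal of Graph Theory* 24, 1997.

[13] D. Lee, F. Pernice, A. Rajaraman and I. Zadik. The fundamental limits of recovering planted subgraphs. *COLT*, 2025.

[14] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics* 1, 1930.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

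[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] N. Zhang, X. Dong and M. Cucuringu. Spectral clustering for directed graphs via likelihood estimation on stochastic block models. arXiv:2403.19516.

## A Appendix

Section A.1 proves the results on cut imbalance, and Section A.2 proves those on the block model. We use three standard facts.

- **Bounded differences [15].** If changing the $i$th of several independent inputs changes a function by at most $c_i$, then the function exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_ic_i^2)$.
- **Sauer–Shelah [17].** Closed halfspaces cut out at most $2^{(m+1)^2}$ subsets of $\{\pm1\}^m$.
- **Random matrices [17].** A $k\times k$ matrix with independent centred entries bounded by $1$ has norm $O(\sqrt k)$ with probability $1-o(1)$.

The series $I(y)=\sum_{j\ge1}y^{2j}/(2j(2j-1))$ gives
$$\frac{y^2}2\le I(y)\le\frac{y^2(1+y^2)}2\le y^2,\qquad I(\alpha y)\le\alpha^2I(y)\quad(0\le\alpha\le1).\tag{5}$$
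If $X$ is a random sign of mean $y$, then
$$\mathbb E\ln(1+yX)=I(y),\qquad\mathbb E\ln^2(1+yX)\le y^2\le2I(y),\tag{6}$$
where the second bound follows from $x\ln^2x\le(x-1)^2$.

### A.1 Proofs for cut imbalance

*Proof of Proposition 1.* Fix a tournament $T$ and prices $\lambda$. Number the vertices so that $\lambda_1\ge\dots\ge\lambda_N$. With sums over the neighbours $i<j$ of $j$, put
$$X_j=\sum_iw_{ij}Y_{ij}T^\tau_{ij},\qquad\phi_j=\lambda_jL+\sum_i\lambda_j\ln\cosh(w_{ij}/\lambda_j).$$
Then $\sum_j\phi_j=\Psi(\lambda)$. For fixed $\tau(1),\dots,\tau(j-1)$, let $R_j$ be the maximum of $X_j+\dots+X_N$ over the remaining labels, and let $R_{N+1}=0$. We show by downward induction that
$$\mathbb E\,e^{R_j/\mu}\le e^{(\phi_j+\dots+\phi_N)/\mu}\qquad\text{for all }\mu\ge\lambda_j.$$

By Jensen's inequality it suffices to take $\mu=\lambda_j$. We have
$$e^{R_j/\lambda_j}\le\sum_{\tau(j)}e^{X_j/\lambda_j}\,e^{R_{j+1}/\lambda_j}.$$
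The two factors in each term depend on disjoint sets of edges, so they are independent. The first has mean at most $\prod_i\cosh(w_{ij}/\lambda_j)$. The induction hypothesis applies to the second because $\lambda_j\ge\lambda_{j+1}$. Summing the $k$ terms proves the claim.

It follows that $\mathbb ER_1\le\Psi(\lambda)$. As $R_1$ does not depend on $\lambda$, we get $\mathbb ER_1\le\Phi_k(H)$.

Reversing an edge $e$ changes $R_1$ by at most $2w_e$. Hence $R_1>\Phi_k(H)+(k+t)\|w\|$ has probability at most $e^{-(k+t)^2/2}$. There are at most $e^{k^2/2}$ tournaments, so (1) and a union bound finish the proof. ∎

From now on write $\Phi=\Phi_k(H)$. For each endpoint $u$ of an edge $e$, taking $y=w_e/a_u$ in (2) shows that the term of $e$ in $\Psi$ is at least $w_e^2/a_u-\lambda_uw_e^2/a_u^2$. Average over the two endpoints, sum over edges and use $L\ge1/2$. This gives
$$\Phi\ge N\bar a/2.\tag{7}$$

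In proving Theorem 2 we may assume that $\varepsilon$ is smaller than a suitable absolute constant, because otherwise the claim is trivial for large $c$. Then $L\ge\varepsilon^{-4}$ is large. The first lemma shows that the auction finds nearly optimal targets.

**Lemma 6.** *Step 1 terminates, and its levels lie in a range of at most $L\ln(3\kappa)$ integers. At termination, $\sum_{v\sim u}x_{uv}I(y_{uv})\le L$ for every $u$, and*
$$\sum_u\sum_{v\sim u}x_{uv}w_{uv}y_{uv}\ge(1-O(\varepsilon))\Phi.$$

*Proof.* By (5), the sum tested at $u$ is at most $a_u^2/\lambda_u^2$. So $u$ is raised only while $\lambda_u<a_u\le\kappa\bar a$. Every level is therefore at most $\lceil\ln(\kappa L/\varepsilon)/\ln\beta\rceil\le L\ln(3\kappa)-1$. This proves termination, and the budget constraint is the stopping rule.

Put $\lambda'=\lambda/\beta$ and $x^+_{uv}=\mathbb P[h_u+J\le h_v]$. Suppose $h_u>0$, and consider the last time that $u$ was raised. The other levels can only have increased since then, so
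$$L<\sum_{v\sim u}x^+_{uv}\,I\big(\tanh(w_{uv}/\lambda'_u)\big).\tag{8}$$
By (7), the vertices with $h_u=0$ contribute at most $\varepsilon N\bar a\le2\varepsilon\Phi$ to $L\sum_u\lambda'_u$.

For $e=uv$, let $\lambda'_e=\min(\lambda'_u,\lambda'_v)$ and $y_e=\tanh(w_e/\lambda'_e)$. If $x^+_{uv}>0$, then $h_u\le h_v+B$, and so
$$\lambda'_e\le\lambda'_u\le\lambda_u\le\beta^{B+1}\lambda'_e\le(1+2\varepsilon)\lambda'_e.\tag{9}$$
A tie $h_u+J=h_v$ has probability at most $\varepsilon$. Hence $x^+_{uv}+x^+_{vu}\le1+\varepsilon$ and $x_{uv}+x_{vu}\ge1-\varepsilon$.

Multiply (8) by $\lambda'_u$, sum over $u$, and apply (9) and then (2):
$$\Phi\le\Psi(\lambda')\le2\varepsilon\Phi+(1+4\varepsilon)\sum_e\Big(\lambda'_eI(y_e)+\lambda'_e\ln\cosh\frac{w_e}{\lambda'_e}\Big)=2\varepsilon\Phi+(1+4\varepsilon)\sum_ew_ey_e.$$
Finally, (9) and the concavity of $\tanh$ give $y_{uv}\ge y_e/(1+2\varepsilon)$ whenever $x_{uv}>0$. Together with $x_{uv}+x_{vu}\ge1-\varepsilon$, this proves the lemma. ∎

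Next we construct the codebook. Let
$$\mathcal B=\Big\{\mu\in\mathbb R^m:\ \max_b|\mu_b|\le1-\varepsilon,\ \ \sum_bI(\mu_b)\le(1-3\varepsilon)L\Big\}.$$

**Lemma 7.** *There is a set $\mathcal W\subseteq\{\pm1\}^m$ of at most $k^{1-\varepsilon}$ words whose convex hull contains $\mathcal B$.*

*Proof.* Fix $\mu\in\mathcal B$ and a vector $z\ne0$. Let $f$ have independent $\pm1$ coordinates with means $\mu_b$, and put $X=\langle z,f-\mu\rangle$. Each $f_b-\mu_b$ is bounded by $2$ and has variance at least $\varepsilon$. Hence $\mathbb EX^4\le(4/\varepsilon)(\mathbb EX^2)^2$. Since $X$ is centred, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P[X\ge0]\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac\varepsilon{16}.$$

The log-density of $f$ with respect to the uniform measure is $\sum_b\ln(1+\mu_bf_b)$. By (6), it has mean at most $(1-3\varepsilon)L$ and variance at most $2L$. It therefore exceeds $(1-2\varepsilon)L$ with probability at most $2/(\varepsilon^2L)\le\varepsilon/32$. So the halfspace $\{\langle z,\cdot-\mu\rangle\ge0\}$ has uniform measure at least $(\varepsilon/32)k^{-1+2\varepsilon}$ in the cube.

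Draw $\lfloor k^{1-\varepsilon}\rfloor$ independent uniform words. The probability that they miss some halfspace of this form is at most $2^{(m+1)^2}\exp(-\varepsilon k^\varepsilon/64)$. This is less than $1$ because $k^\varepsilon\ge\exp(L^{3/4})$. If no such halfspace is missed, then no point of $\mathcal B$ can be strictly separated from the words, so their convex hull contains $\mathcal B$. ∎

The last lemma shows that hashing preserves the information budget, however many edges a vertex owns.

**Lemma 8.** *Let $y_v\in[0,1]$ for $v$ in a finite set. Let $o_v\in\{0,1\}$, $b_v\in[m]$ and $\chi_v\in\{\pm1\}$ be mutually independent, with $b_v$ and $\chi_v$ uniform. If $\sum_v\mathbb E[o_v]I(y_v)\le L+1$, then*
$$D=(1-4\varepsilon)\sum_vo_vy_v\chi_v\mathbf e_{b_v}$$
*lies in $\mathcal B$ with probability $1-O(\varepsilon^2)$.*

*Proof.* Say that $v$ lies in bin $b$ if $o_v=1$ and $b_v=b$. Let $\Gamma$ be the sum of $y_v^2y_{v'}^2$ over ordered pairs $v\ne v'$ in a common bin. By (5), $\mathbb E\Gamma\le4(L+1)^2/m=O(L^{-3})$.

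Condition on the contents of the bins. Within bin $b$, let $Z_b=\sum y_v\chi_v$ and $W_b=\sum y_v^2$. Let $y_b^*$ be the largest $y_v$ in the bin, or $0$ if it is empty. Let $Z'_b$ be $Z_b$ with one largest term removed. Since $\sum y_v^4\le(y_b^*)^2W_b$ in each bin,
$$\sum_b\mathbb E(Z'_b)^4\le3\sum_b\big(W_b-(y_b^*)^2\big)^2\le3\sum_bW_b\big(W_b-(y_b^*)^2\big)\le3\Gamma.$$
Call a bin *light* if $y_b^*<\varepsilon$. The sum $\sum_{b\text{ light}}(Z_b^2-W_b)$ has mean $0$ and variance at most $2\Gamma$.

Now remove the conditioning. By the inequalities of Markov and Chebyshev, with probability $1-O(\varepsilon^{-8}L^{-3}+\varepsilon^{-2}L^{-1})=1-O(\varepsilon^2)$ we have
$$\max_b|Z'_b|\le\varepsilon^2,\qquad\sum_{b\text{ light}}Z_b^2\le1+\sum_{b\text{ light}}W_b,\qquad\sum_vo_vI(y_v)\le(1+\varepsilon)L-1.$$
Assume these three bounds.

If $b$ is not light, then $|Z_b|\le(1+\varepsilon)y_b^*$. So $|D_b|\le(1-3\varepsilon)y_b^*$, and $I(D_b)\le(1-3\varepsilon)^2I(y_b^*)$ by (5).

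If $b$ is light, then $|Z_b|\le2\varepsilon$, and (5) gives $I(D_b)\le(1-3\varepsilon)^2Z_b^2/2$. Moreover, $W_b/2$ is at most the sum of $I(y_v)$ over the bin.

Altogether, $\max_b|D_b|\le1-\varepsilon$ and $\sum_bI(D_b)\le(1-3\varepsilon)^2(1+\varepsilon)L\le(1-3\varepsilon)L$. ∎

*Proof of Theorem 2.* By (4), $k^\varepsilon=e^{L^{3/4}}\ln(3\kappa)$. So the number of possible labels is at most
$$L\ln(3\kappa)\cdot(2B+1)\cdot m\cdot2\cdot k^{1-\varepsilon}\le L^7\ln(3\kappa)\,k^{1-\varepsilon}\le k.$$
Define a matrix on labels by
$$T^\tau_{uv}=\begin{cases}z_v\,f_u(b_v)&\text{if }h_u+J_{uv}<h_v,\\-z_u\,f_v(b_u)&\text{if }h_u+J_{uv}>h_v,\\0&\text{otherwise.}\end{cases}$$
This entry depends only on the two labels, and the matrix is skew-symmetric because $J_{vu}=-J_{uv}$.

Fix an edge $uv$ with $x_{uv}>0$. Condition on $r_u$ and on the event that $u$ owns $uv$. For each neighbour $v'$ of $u$, let $o_{v'}$ indicate that $u$ owns $uv'$, and let $\chi_{v'}=Y_{uv'}z_{v'}$. These variables and the bins $b_{v'}$ are independent. Forcing $o_v=1$ adds at most $\ln2$ to the budget in Lemma 6, so Lemma 8 applies to $D^u$.

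Let $D^+$ and $D^-$ be the values of $D^u$ with $\chi_v$ set to $1$ and to $-1$. Under our conditioning,
$$\mathbb E[Y_{uv}T^\tau_{uv}]=\mathbb E[\chi_vf_u(b_v)]=\tfrac12\,\mathbb E\big\langle\Pi(D^+)-\Pi(D^-),\mathbf e_{b_v}\big\rangle.$$
We have $D^+-D^-=2(1-4\varepsilon)y_{uv}\mathbf e_{b_v}$. Projection onto a convex set satisfies $\langle\Pi(D)-\Pi(D'),D-D'\rangle\ge0$, so the inner product above is never negative.

If both $D^+$ and $D^-$ lie in $\mathcal B$, then $\Pi$ fixes them and the inner product equals $2(1-4\varepsilon)y_{uv}$. This fails with probability at most $2\,\mathbb P[D^u\notin\mathcal B]=O(\varepsilon^2)$. The conditional expectation is therefore at least $(1-5\varepsilon)y_{uv}$.

Edges with no owner contribute $0$. By Lemma 6,
$$\mathbb E\sum_{uv\in E}w_{uv}Y_{uv}T^\tau_{uv}\ge(1-5\varepsilon)\sum_u\sum_{v\sim u}x_{uv}w_{uv}y_{uv}\ge(1-O(\varepsilon))\Phi.$$
The flow of the returned partition is at least the sum inside the expectation. ∎

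*Proof of Corollary 3.* We have $\|w\|^2=\frac12\sum_va_v^2\le\frac12\kappa N\bar a^2$. With (7), this gives $k\|w\|/\Phi\le k\sqrt{2\kappa/N}=o(1)$. Now apply Theorem 2, and Proposition 1 with $t=k$. The regular case follows from (3) and (5). ∎

### A.2 Proofs for the block model

By (A1), every degree in the meta-graph is at most $\Lambda s$. The clusters of minimum load receive all arcs that touch them. Hence $s/2\le t_j\le\Lambda s$ for all $j$. Put
$$g=pnsI(\delta)/L,\qquad K=(1+g)NL.$$
Then $g/2\le g_j\le\Lambda g$. Treating the cases $g\le4$ and $g>4$ separately, we obtain
$$|g_j-1|\ge\xi(1+g)/5.\tag{10}$$

All labellings $\tau$ below have classes of size $n$. The likelihood of $\tau$, relative to the model with uniformly random directions, is
$$\mathcal L(\tau)=\prod_{u<v}(1+\delta Y_{uv}T^\tau_{uv}),$$
and the posterior is proportional to $\mathcal L$.

Let $\zeta=\max(n^{-1/2},1/L)$, so $\zeta\to0$. A *cell* is a set $\sigma^{-1}(j)\cap\tau^{-1}(\ell)$. Let $U$ be the union of the cells of size at least $\zeta n$, and call $(U,\tau|_U)$ the *core* of $\tau$.

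Given $\sigma$, a core can be specified by listing at most $1/\zeta$ labels for each planted cluster, and then choosing one of at most $1+1/\zeta$ options for each vertex. So there are at most $e^Q$ cores, where
$$Q=(k/\zeta)\ln(k+1)+N\ln(1+1/\zeta)=o(NL).$$
Let $e(U)$ count the pairs inside $U$ with $T^\sigma\ne0$. Let $\Delta$ count the pairs inside $U$ with $T^\tau\ne T^\sigma$. Both numbers depend only on the core.

**Lemma 9.** *With high probability, simultaneously for all cores,*
$$\sum_{\tau\text{ with this core}}\mathcal L(\tau)\le\exp\Big(pI(\delta)\big(e(U)-\Delta/4\big)+(N-|U|)L+o(K)\Big).$$

*Proof.* Condition on $\sigma$. Write $\mathcal L=\mathcal L_{\rm in}\mathcal L_{\rm out}$, where $\mathcal L_{\rm in}$ is the product over the pairs inside $U$. This factor depends only on the core.

*Inside the core.* Let $\nu=\sqrt{(Q+N)/(NL)}$. This tends to $0$, so we may assume $\nu\le1/2$. For a pair $uv$, write $\mathbb E(1+\delta Y_{uv}T^\tau_{uv})^\nu=1+p\gamma$. There are three cases.

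- If $T^\tau_{uv}=0$, then $\gamma=0$.
- If $T^\tau_{uv}=T^\sigma_{uv}\ne0$, then $\gamma\le\nu(1+2\nu)I(\delta)$. This follows from (6) and the bound $e^x\le1+x+x^2$ for $x\le1$.
- Otherwise, the binomial series gives
$$\gamma\le\tfrac12\big((1+\delta)^\nu+(1-\delta)^\nu\big)-1\le-\tfrac12\nu(1-\nu)\delta^2\le-\nu I(\delta)/4.$$

Multiplying over pairs, we obtain
$$\mathbb E\mathcal L_{\rm in}^\nu\le\exp\Big(\nu pI(\delta)\big((1+2\nu)e(U)-\Delta/4\big)\Big).$$
Note that $pI(\delta)e(U)\le\Lambda gNL$ and $(Q+N)/\nu=o(NL)$. By Markov's inequality and a union bound, with probability at least $1-e^{-N}$ every core satisfies
$$\ln\mathcal L_{\rm in}\le pI(\delta)\big(e(U)-\Delta/4\big)+o(K).$$

*Outside the core.* For fixed $\tau$ we have $\mathbb E\mathcal L_{\rm out}(\tau)\le\exp(p\delta^2\Sigma)$, where $\Sigma$ is the sum of $T^\sigma_{uv}T^\tau_{uv}$ over the pairs not inside $U$.

Let $c_\ell(j)$ count the vertices $u\notin U$ with $\sigma(u)=j$ and $\tau(u)=\ell$. The entries of $c_\ell$ are less than $\zeta n$ and sum to at most $n$, so $\|c_\ell\|\le n\sqrt\zeta$. Put $\omega_v=1$ on $U$ and $\omega_v=1/2$ elsewhere. By Cauchy–Schwarz and (A1),
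$$\Sigma=\sum_\ell\sum_v\omega_vT_{\ell,\tau(v)}\,(T^{\intercal}c_\ell)_{\sigma(v)}\le\sum_\ell\sqrt{n\Lambda s}\cdot\sqrt n\,\|T\|\,\|c_\ell\|\le\Lambda\sqrt\zeta\,Nns.$$
Hence $p\delta^2\Sigma\le2\Lambda\sqrt\zeta\,gNL=o(K)$. At most $k^{N-|U|}$ labellings share a core. Apply Markov's inequality to the sum of $\mathcal L_{\rm out}$ over these labellings, and take a union bound over cores. This costs a further factor $e^{Q+N}=e^{o(K)}$ and proves the lemma. ∎

*Proof of Theorem 4.* Let $S=\{j:g_j>1\}$, so that $V_+=\sigma^{-1}(S)$. Put $Z_*=nL\sum_j\max(g_j,1)$. We first show that a posterior sample has $U$ close to $V_+$.

Consider a core, and let $\alpha_j=|U\cap\sigma^{-1}(j)|/n$. For every arc $j\ell$, the product $\alpha_j\alpha_\ell$ is at most any convex combination of $\alpha_j$ and $\alpha_\ell$. The splitting that defines the loads therefore gives $e(U)\le n^2\sum_jt_j\alpha_j$. Also,
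$$g_j\alpha_j+1-\alpha_j=\max(g_j,1)-|g_j-1|\cdot|\alpha_j-\mathbf 1_{j\in S}|.$$
By (10), the exponent in Lemma 9 is thus at most
$$Z_*-\tfrac\xi5(1+g)L\,|U\triangle V_+|-pI(\delta)\Delta/4+o(K).\tag{11}$$

For a lower bound on the total likelihood, let $\Omega'$ be the set of labellings that agree with $\sigma$ on $V_+$. Then
$$\sum_\tau\mathcal L(\tau)\ge\mathcal L_+\cdot|\Omega'|\cdot R.$$
Here $\mathcal L_+$ is the product of the factors of $\mathcal L(\sigma)$ over the pairs inside $V_+$, and $R$ is the average over $\Omega'$ of the product over all other pairs. We bound the three terms in turn.

- Arcs between $S$ and its complement are assigned to the complement, so $S$ spans exactly $\sum_{j\in S}t_j$ arcs. By (6), $\ln\mathcal L_+$ has mean $nL\sum_{j\in S}g_j$ and variance $O(K)$.
- Let $r=k-|S|$. Then $|\Omega'|=(rn)!/(n!)^r\ge(r/e)^{rn}\ge e^{rnL-N}$.
- Given $V_+$ and $\sigma|_{V_+}$, the labelling $\sigma$ is uniform on $\Omega'$. So $R$ is the likelihood ratio of the observations on the other pairs, and $\mathbb P[R\le e^{-N}]\le e^{-N}$.

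Hence $\sum_\tau\mathcal L(\tau)\ge e^{Z_*-o(K)}$ with high probability. Compare this with (11), and recall that there are $e^{o(K)}$ cores. It follows that a posterior sample $\tau$ satisfies, with high probability,
$$|U\triangle V_+|=o(N),\qquad pI(\delta)\Delta=o(K).\tag{12}$$
Given the observed graph, $\sigma$ and $\tau$ are independent and identically distributed.

*Part (a).* Let $W(\sigma)$ be the set of vertices outside $\sigma^{-1}(S)$ that the algorithm classifies correctly, under a matching that makes this set largest. Define $W(\tau)$ by the same rule, from the same output. Conditional independence and Jensen's inequality give
$$\mathbb E|W(\sigma)\cap W(\tau)|\ge(\mathbb E|W(\sigma)|)^2/N.$$
On this intersection, $\tau$ equals $\sigma$ composed with a single permutation of the labels. The intersection therefore lies in at most $k$ cells, and at most $\zeta N$ of its vertices are outside $U$. It is also disjoint from $V_+$. By (12), its size is at most $\zeta N+|U\setminus V_+|=o(N)$ with high probability. Thus $\mathbb E|W(\sigma)|=o(N)$, which proves (a).

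*Part (b).* We may assume $S\ne\emptyset$. Then $g\ge1/\Lambda$, so (12) gives $\Delta=o(Nns)$. The set $U$ is symmetric in $\sigma$ and $\tau$. By exchangeability, $|U\triangle\tau^{-1}(S)|=o(N)$ as well, and hence $|V_+\triangle\tau^{-1}(S)|=o(N)$.

For $u\in U\cap V_+$, call $v$ a *defect* of $u$ in either of two cases:

- $v\in U$ and $T^\sigma_{uv}\ne T^\tau_{uv}$;
- $v\in V_+\setminus U$ and $T^\sigma_{uv}\ne0$.

The total number of defects is at most $2\Delta+\Lambda ns\,|V_+\setminus U|=o(Nns)$. Call $u\in U\cap V_+$ *good* if it has fewer than $ns/(2\Lambda)$ defects. All but $o(N)$ vertices of $V_+$ are good.

Suppose that two good vertices $u,u'$ have $\tau(u)=\tau(u')$ but $\sigma(u)\ne\sigma(u')$. By (A2), at least $ns/\Lambda$ vertices $v\in V_+$ satisfy $T^\sigma_{uv}\ne T^\sigma_{u'v}$. Each of them is a defect of $u$ or of $u'$, which is impossible. So the good vertices in any class of $\tau$ come from a single planted cluster.

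The classes of $\tau$ with labels in $S$ together contain only $o(N)$ vertices that are not good. Match each such class that has more than $n/2$ good vertices to their planted cluster. This matching is injective, and it classifies all but $o(N)$ vertices of $V_+$ correctly. ∎

*Proof of Corollary 5.* A directed cycle has $s=2$, $\|T\|\le2$, distinct rows and all loads equal to $1$. So (A1) and (A2) hold with $\Lambda=2$.

A uniformly random tournament has $s=k-1$ and all loads equal to $(k-1)/2$. The random matrix bound, applied to its two triangular parts, gives $\|T\|=O(\sqrt k)$ with high probability. By bounded differences and a union bound, with high probability any two rows differ in at least $k/3$ positions. So (A1) and (A2) hold with an absolute constant $\Lambda$.

In both cases $g_j=p/p_*$ for every $j$, and Theorem 4 applies. ∎
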